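\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sd}{\dot S}
\newcommand{\firr}{f_{\mathrm{irr}}}
\newcommand{\frev}{f_{\mathrm{rev}}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bfseries The entropic cost of accelerating barrier crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irreversible forces can speed up transitions between metastable states while leaving the stationary density, and hence the energy landscape, unchanged. We determine how much speed a given entropy production rate $\Sd$ can buy. Let $\nu$ be the frequency of round trips between two sets, and let $c$ be its equilibrium value for the same landscape and noise. For stationary elliptic diffusions with smooth Lipschitz coefficients, we prove
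\[
\nu\le \tfrac12\sqrt{c\Sd}\,\coth\Big(\tfrac12\sqrt{\Sd/c}\Big).
\]
In dimension at least two, this inequality and the known bound $\nu\ge c$ describe exactly the closure of the triples $(c,\Sd,\nu)$ that occur as the diffusion and the sets vary. The upper bound extends to general stationary Markov processes and to any finite number of sets. It comes from a fluctuation inequality: the second moment of a current grows at most diffusively once paths are weighted by an explicit function of the entropy they produce. On each fixed landscape in dimension at least two, the bound is asymptotically attained as $\Sd\to\infty$. For a nondegenerate double well in these dimensions, we find the optimal low-temperature rate with its prefactor. When the drift may depend on the temperature, any fixed positive entropy budget halves the Arrhenius exponent, and can do no more.
\end{abstract}

\section{Introduction}

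Many stochastic systems, from driven macromolecules to sampling algorithms, spend long periods in a few states and move between them only rarely. At equilibrium, the energy landscape and the noise determine how often these moves occur~\cite{BEGK}. Away from equilibrium they do not. A circulating probability current leaves no trace in the stationary density, yet it can carry the system across a barrier. Non-reversible samplers are designed to exploit this freedom~\cite{HHS,LNP}.

Zhu, Soh, Pavliotis and Li~\cite{ZSPL} recently gave an identifiable method for learning the landscape, the diffusion matrix and the entropy production rate (EPR) of a dissipative system from trajectories. They compute barrier heights and EPRs side by side, and caution that outside equilibrium the barrier is only a qualitative guide to transition rates. This raises the question studied here: \emph{what do the landscape, the noise and the EPR together imply about the rate?}

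Existing results give parts of the answer (Table~\ref{tab}). At a fixed landscape, irreversibility never lowers the rate. For a temperature-independent drift that preserves the Gibbs density, it changes only the Eyring--Kramers prefactor. An argument from convective heat transport bounds the gain by a square root of the dissipation, but it has the wrong order near equilibrium and is not attained at any positive EPR.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Approach & Conclusion & Scope\\
\midrule
Dirichlet principle~\cite{GL,LMS} & $\nu\ge c$ & chains and diffusions\\
Eyring--Kramers law~\cite{BR,LMS,LS} & $\nu/c\to\text{constant}$ & fixed drift, low temperature\\
Wall-to-wall transport~\cite{HCD,DT} & $\nu\le c+\frac12(c\Sd)^{1/2}$ & incompressible flow in a slab\\
This work & $\nu\le\frac12(c\Sd)^{1/2}\coth\big(\frac12(\Sd/c)^{1/2}\big)$ & stationary Markov processes\\
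\bottomrule
\end{tabular}
\caption{Relations between the rate $\nu$, its equilibrium value $c$ and the EPR $\Sd$, in the notation of this paper. The last bound is optimal at every value of $\Sd/c$.}
\label{tab}
\end{table}

We find the optimal universal relation. The main tool is an inequality for the joint fluctuations of a current and the entropy production (Theorem~\ref{thm:fluct}). Applied to transition paths, its proof gives the sharp bound for two states (Theorem~\ref{thm:two}) and for networks of states (Theorem~\ref{thm:many}). We then construct drifts that attain the bound asymptotically on a prescribed landscape in dimension at least two, either under strong driving or for a double well at low temperature (Theorem~\ref{thm:opt}). Read in reverse, the bounds certify dissipation from transition counts, even when no net current is visible.

\section{Results}

\subsection{Setting}

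The upper bounds use only the Markov property. Let $\mathbf P_t$ be the law of a stationary path $(\Z_s)_{0\le s\le t}$, and let $\bar{\mathbf P}_t$ be the law of $(\Z_{t-s})_{0\le s\le t}$. No variable changes sign under this reversal.

\begin{assumption}\label{as:gen}
$\Z$ is a stationary Markov process with c\`adl\`ag paths in a complete separable metric space. Its EPR $\Sd=t^{-1}\mathrm{KL}[\mathbf P_t,\bar{\mathbf P}_t]$, which does not depend on $t$, is finite.
\end{assumption}

The entropy produced along a path is $\Sigma_t=\log(\mathrm d\mathbf P_t/\mathrm d\bar{\mathbf P}_t)$, so that $\Ex\Sigma_t=t\Sd$.

\paragraph{Dissipative Diffusions}
Our main example is the model of~\cite{ZSPL} on $\R^D$,
\begin{equation}\label{eq:sde}
\dot\Z_t=\frev(\Z_t)+\firr(\Z_t)+\sigma(\Z_t)\dot\B_t,\qquad
\frev=-M\nabla V+\nabla\cdot M,\qquad \nabla\cdot(\rho\firr)=0 .
\end{equation}
Here $M=\sigma\sigma^\top/2$, and $\rho=e^{-V}/\mathcal Z$ is the stationary density. The EPR is~\cite{DP}
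\begin{equation}\label{eq:epr}
\Sd=\int \firr^\top M^{-1}\firr\,\rho .
\end{equation}

\begin{assumption}\label{as:diff}
The functions $V,\sigma,\firr$ are smooth, $M$ is positive definite, and $e^{-V}$ is integrable. The coefficients $\sigma,\frev,\firr$ are globally Lipschitz, and the integral~\eqref{eq:epr} is finite.
\end{assumption}

\paragraph{Rates and Capacity}
Metastable states are represented by \emph{cores} $A_1,\dots,A_N$, which are nonempty open sets at positive distance from each other. For diffusions we take them bounded, with smooth boundaries and connected common exterior $\Omega$. List the cores visited during $[0,t]$ in order, without immediate repetitions, and let $N_t^{ij}$ count the times that $A_j$ directly follows $A_i$. By superadditivity, the rate
\[
\nu_{ij}=\lim_{t\to\infty}t^{-1}\Ex N^{ij}_t
\]
exists. For two cores $A,B$, the two rates have a common value $\nu$, the frequency of round trips.

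A \emph{test function} is a bounded measurable function, or a function in $C_c^\infty(\R^D)$ when $\Z$ is a diffusion. Its energy, and the capacity between two cores, are
\[
\En(f)=\limsup_{\delta\downarrow0}\frac{\Ex(f(\Z_\delta)-f(\Z_0))^2}{2\delta},\qquad
c=\inf\{\En(f): f=0\text{ on }A,\ f=1\text{ on }B\}.
\]
For~\eqref{eq:sde} we have $\En(f)=\int\nabla f^\top M\nabla f\,\rho$, and we use this formula for locally Lipschitz $f$ as well. Thus $c$ depends on $V$ and $M$, but not on $\firr$.

\subsection{A Fluctuation Inequality}

A \emph{current} is a real path functional $Y_t$ that adds under concatenation of paths and changes sign under time reversal. Its bare diffusivity is $D_Y=\limsup_{\delta\downarrow0}\Ex Y_\delta^2/(2\delta)$. For example, the Stratonovich integral $\int_0^t\omega(\Z_s)\circ\mathrm d\Z_s$ with $\omega\in C_c^\infty$ has $D_Y=\int\omega^\top M\omega\,\rho$.

At equilibrium, $\Ex Y_t^2\le2D_Yt$. This fails under driving, since currents can then grow ballistically. The inequality is restored by the even weight
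\[
q(x)=\frac{\tanh(x/2)}{x},\qquad q(0)=\frac12,
\]
which decreases strictly to zero on $[0,\infty)$.

\begin{theorem}\label{thm:fluct}
Under Assumption~\ref{as:gen}, every current satisfies
\[
\Ex\big[Y_t^2\,q(\Sigma_t)\big]\le D_Y\,t\qquad\text{for all }t>0 .
\]
\end{theorem}

The proof is in Methods~\ref{m:fluct}. Equality occurs arbitrarily far from equilibrium. Indeed, for a diffusion with compactly supported $\firr$, take $Y_t=\Sigma_t=\int_0^t M^{-1}\firr\circ\mathrm d\Z_s$. Then both sides equal $t\Sd$.

\subsection{Two Metastable States}

For $c,b>0$ define
\begin{equation}\label{eq:F}
F(c,b)=\frac{\sqrt{cb}}2\coth\Big(\frac12\sqrt{\frac bc}\Big)
=c+\sum_{n\ge1}\frac{2cb}{b+4\pi^2n^2c},
\end{equation}
and extend $F$ continuously by $F(c,0)=c$ and $F(0,b)=0$. The series shows that $F$ is concave and homogeneous of degree one, and strictly increasing in each variable when $c>0$.

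\begin{theorem}\label{thm:two}
Consider two cores with capacity $c<\infty$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:gen}, $\nu\le F(c,\Sd)$.
\item[(b)] Under Assumption~\ref{as:diff}, $c\le\nu\le F(c,\Sd)$. In particular, $c$ is the rate of the equilibrium diffusion with the same $V$ and $M$.
\item[(c)] Let $D\ge2$, $c_0>0$, $b_0\ge0$ and $c_0\le\nu_0\le F(c_0,b_0)$. There is a sequence of diffusions on $\R^D$ satisfying Assumption~\ref{as:diff}, with constant isotropic noise and balls as cores, for which $(c,\Sd,\nu)\to(c_0,b_0,\nu_0)$.
\end{enumerate}
\end{theorem}

The lower bound in (b) is known~\cite{GL,LMS}. The whole theorem is proved in Methods~\ref{m:two}. Since $F\le c+b/12$ and $F^2\le c^2+cb/4$, two simple consequences for $c>0$ are
\begin{equation}\label{eq:simple}
\Sd\ge12(\nu-c),\qquad \Sd\ge 4(\nu^2-c^2)/c .
\end{equation}
The first is sharp near equilibrium and the second under strong driving. The second also shows that the speed-up $\nu/c$ is at most one plus a quarter of $\Sd/\nu$, the entropy produced per round trip.

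\paragraph{Partial Observation}
Suppose that the cores and the test function $f$ depend only on a few observed coordinates. Then $\nu$ and $\En(f)$ are statistics of those coordinates, and $\nu\le F(\En(f),\Sd)$ bounds the EPR of the \emph{full} system from below. The observed coordinates need not be Markov. Both statistics are invariant under time reversal, so the bound does not require a visible arrow of time.

\paragraph{Relaxation}
The same function limits decorrelation. Under Assumption~\ref{as:gen}, every test function with $0\le f\le1$ and finite energy satisfies (Methods~\ref{m:fluct})
\begin{equation}\label{eq:cov}
\mathrm{Cov}\big(f(\Z_0),f(\Z_t)\big)\ge\mathrm{Var}\,f(\Z_0)-t\,F(\En(f),\Sd).
\end{equation}

\subsection{Networks of Metastable States}

Let $a_{ij}=\nu_{ij}+\nu_{ji}$ be the traffic between two cores. The sums below run over pairs $i<j$ with $a_{ij}>0$.

\begin{theorem}\label{thm:many}
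Let Assumption~\ref{as:gen} hold, and suppose that some test function of finite energy takes distinct constant values on the cores. Then the rates are finite, and there are finite numbers $x_{ij}\ge|\log(\nu_{ij}/\nu_{ji})|$ such that
\begin{align}
\sum a_{ij}\,x_{ij}\tanh(x_{ij}/2)&\le\Sd,\label{eq:net1}\\
\sum a_{ij}\,q(x_{ij})\,(f_i-f_j)^2&\le\En(f)\label{eq:net2}
\end{align}
for every test function $f$ that equals a constant $f_i$ on each $A_i$.

Conversely, let rates with connected support and $\sum_j\nu_{ij}=\sum_j\nu_{ji}$ be given, together with finite $x_{ij}\ge|\log(\nu_{ij}/\nu_{ji})|$. There is a sequence of finite Markov jump processes with these rates and with equality in~\eqref{eq:net1}, for which the least energy with prescribed values $f_i$ converges to the left side of~\eqref{eq:net2}.
\end{theorem}

If~\eqref{eq:net2} is ignored, the smallest admissible $x_{ij}$ turn~\eqref{eq:net1} into Schnakenberg's expression $\sum(\nu_{ij}-\nu_{ji})\log(\nu_{ij}/\nu_{ji})$~\cite{Sch}, which sees only net currents. The constraint~\eqref{eq:net2} forces larger $x_{ij}$ when there is more traffic than the landscape explains. Minimizing the left side of~\eqref{eq:net1} under these constraints is a convex problem in the variables $a_{ij}q(x_{ij})$. The proof is in Methods~\ref{m:many}.

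\subsection{Optimal Driving on a Given Landscape}

Now fix $V$, $\sigma$ and two cores. Let $\nu^*(b)$ be the supremum of $\nu$ over all $\firr$ that satisfy Assumption~\ref{as:diff} and $\Sd\le b$.

For the low-temperature statement, a \emph{double well} is a smooth function $U$ with Lipschitz gradient, with $\liminf_{|z|\to\infty}z\cdot\nabla U/|z|^2>0$ and $\min U=0$, that has exactly three critical points. These are two nondegenerate minima and a nondegenerate saddle $z_*$ of index one. Let $H=U(z_*)$, and let $-\lambda$ be the negative eigenvalue of $\nabla^2U(z_*)$. The cores are the two components of $\{U<\ell\}$, for a fixed level $\ell<H$ above both minima. For $V=U/T$ and $M=TI$, the Eyring--Kramers formula for the capacity~\cite{BEGK} states that, as $T\to0$,
\begin{equation}\label{eq:EK}
c_T=(1+o(1))\,\kappa\,e^{-H/T},\qquad
\kappa=\frac{\lambda}{2\pi}\,
\frac{|\det\nabla^2U(z_*)|^{-1/2}}{\sum_{z:\,U(z)=0}\big(\det\nabla^2U(z)\big)^{-1/2}} .
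\end{equation}

\begin{theorem}\label{thm:opt}
Let $D\ge2$.
\begin{enumerate}
\item[(a)] For any $V,\sigma$ as in Assumption~\ref{as:diff} and any two cores, $\nu^*(b)=(\frac12+o(1))\sqrt{cb}$ as $b\to\infty$.
\item[(b)] For a double well and budgets $b_T$, as $T\to0$,
\[
\nu^*_T(b_T)=(1+o(1))\times
\begin{cases}
\kappa\,e^{-H/T}&\text{if }b_Te^{H/T}\to0,\\[2pt]
\frac12\sqrt{\kappa\, b_T}\;e^{-H/(2T)}&\text{if }b_Te^{H/T}\to\infty .
\end{cases}
\]
\end{enumerate}
In both parts, smooth compactly supported drifts $\firr$ achieve the asymptotics.
\end{theorem}

Thus every budget $b_T=e^{o(1/T)}$ gives the optimal Arrhenius exponent $H/2$. The drifts are constructed in Methods~\ref{m:opt}. They consist of adjacent streams that run through the bottleneck in opposite directions.

\section{Discussion}

The landscape and the noise set the equilibrium rate $c$, and the EPR confines the true rate to the interval $[c,F(c,\Sd)]$. No smaller interval depending only on $c$ and $\Sd$ is valid for all diffusions. The relevant measure of irreversibility is therefore $\Sd/c$, the entropy produced during one equilibrium round trip. When it is small, the equilibrium formula predicts the rate with relative error at most $\Sd/(12c)$. At low temperature this is a demanding condition: an EPR of order one already allows the kinetic barrier to be half of the landscape barrier.

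The results have limits. For a prescribed landscape and a budget comparable to $c$, we bound $\nu^*(b)$ but do not compute it. Processes with momenta, whose time reversal flips some variables, are not treated. Finally, the drifts in Theorem~\ref{thm:opt}(b) depend on $T$, and at a fixed budget they are exponentially large near the saddle. They cost little entropy because that region is rarely occupied, but they need not be cheap to simulate.

\appendix
\section*{Methods}

\section{Comparison to Existing Bounds}

\paragraph{Heat Transport}
For uniform density and noise in a slab, $\nu/c$ is the Nusselt number and $(\Sd/c)^{1/2}$ is the P\'eclet number. The bound $\nu\le c+\frac12(c\Sd)^{1/2}$ of~\cite{HCD,DT} is the closest predecessor of Theorem~\ref{thm:two}. It rests on the maximum principle and the Cauchy--Schwarz inequality, and that argument would suffice for the upper bounds in Theorem~\ref{thm:opt}. Those papers also construct flows in the slab that achieve the square-root scaling. Our opposing streams are related to their convection rolls. Theorem~\ref{thm:opt} adds the exact constant on general landscapes and the low-temperature limit.

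\paragraph{Potential Theory}
The committor formula for the rate comes from transition path theory~\cite{EV,LN}. Variational principles for non-reversible capacities were developed in~\cite{GL,LMS}. Lemmas~\ref{lem:comm} and~\ref{lem:thomson} are versions of these known results, with proofs included. A square-root limit on acceleration also occurs, under a different constraint, for lifted Markov chains~\cite{CLP}.

\paragraph{Stochastic Thermodynamics}
Kuznets-Speck and Limmer~\cite{KL} bound rate amplification exponentially in the dissipated heat, in a comparison that allows the stationary density to change. Entropy production is also known to bound correlation times~\cite{DGS}, eigenvalue shifts~\cite{KOI}, and the relative entropy to a reversible process with the same stationary law~\cite{Az}. Entropy production of passages between cores is studied in~\cite{SHG}.

\paragraph{Fluctuation Inequalities}
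For reversible processes and $Y_t=f(\Z_t)-f(\Z_0)$, Theorem~\ref{thm:fluct} reduces to Ball's Markov type~2 inequality~\cite{Ball}. For integrable currents, $\Ex Y_t=\Ex[Y_t\Sigma_tq(\Sigma_t)]$, so the theorem and Cauchy--Schwarz recover the bound $(\Ex Y_t)^2\le D_Y\Sd t^2$ of~\cite{DS}. Pairing each path with its reversal is standard; see, for example,~\cite{HV}. The weight $q$ turns this pair of path weights into their logarithmic mean, which appears for single jumps in~\cite{Maas,VS}. To our knowledge, the inequality for concatenated paths in Lemma~\ref{lem:merge} is new.

\section{Theoretical Results}

We use two elementary facts throughout. First, if reversal maps a finite measure $\mu$ on paths to $e^{-\Sigma}\mu$, where $\Sigma$ is odd under reversal and $\mu$-integrable, then
\begin{equation}\label{eq:sym}
\int\Sigma\dd\mu=\frac12\int\Sigma(1-e^{-\Sigma})\dd\mu=\int\Sigma^2q(\Sigma)\dd\mu .
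\end{equation}
Second, the definition of $F$ gives
\begin{equation}\label{eq:half}
F\big(q(x),x^2q(x)\big)=\tfrac12\qquad(x\in\R).
\end{equation}
Since $F$ is concave and homogeneous, Jensen's inequality then shows that, for any finite measure $\mu$ with $\Sigma\in L^1(\mu)$,
\begin{equation}\label{eq:jensen}
\frac12\int\mathrm d\mu\le F\Big(\int q(\Sigma)\dd\mu,\ \int\Sigma^2q(\Sigma)\dd\mu\Big).
\end{equation}

\subsection{Joining Two Paths}\label{m:fluct}

Given the present state, the future and the reversed past are independent, and their laws differ by the factor $e^{-\Sigma}$. The next lemma says that joining them cannot increase the weighted second moment.

\begin{lemma}\label{lem:merge}
Let $p$ be a probability measure, and let $\Sigma,Y$ be real measurable functions with $\int e^{-\Sigma}\dd p=1$. Let $\gamma^+\sim p$ and $\gamma^-\sim e^{-\Sigma}p$ be independent, and write $Y^\pm=Y(\gamma^\pm)$ and $\Sigma^\pm=\Sigma(\gamma^\pm)$. Then
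\begin{equation}\label{eq:merge}
\Ex\big[(Y^+-Y^-)^2q(\Sigma^+-\Sigma^-)\big]
\le\Ex\big[(Y^+)^2q(\Sigma^+)\big]+\Ex\big[(Y^-)^2q(\Sigma^-)\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi(\alpha)=\sinh\alpha/\alpha$, and define
\[
K(\alpha,\beta)=\varphi(\alpha)\cosh\beta-\varphi'(\alpha)\sinh\beta,\qquad
\Delta=\varphi(\alpha)\varphi(\beta)-\varphi(\alpha-\beta).
\]
If $\tau$ is uniform on $[-1,1]$, then $\varphi(\alpha)=\Ex e^{\alpha\tau}$ and $\Delta=-\mathrm{Cov}(e^{\alpha\tau},e^{-\beta\tau})$. Both functions of $\tau$ are monotone, so Chebyshev's association inequality gives $\alpha\beta\Delta\ge0$. From $\alpha\varphi'(\alpha)=\cosh\alpha-\varphi(\alpha)$ we obtain
\[
\alpha K(\alpha,\beta)=\sinh(\alpha-\beta)+\varphi(\alpha)\sinh\beta=\alpha\varphi(\alpha-\beta)+\beta\Delta .
\]
Consequently, for $\alpha\beta\neq0$ and real $y,z$,
\begin{equation}\label{eq:point}
y^2K(\alpha,\beta)+z^2K(\beta,\alpha)-2yz\,\varphi(\alpha)\varphi(\beta)-(y-z)^2\varphi(\alpha-\beta)
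=\frac{\Delta}{\alpha\beta}(\beta y-\alpha z)^2\ge0 .
\end{equation}
By continuity, the left side is nonnegative for all $\alpha,\beta$.

Now set $\alpha=\Sigma/2$ and $m=e^{-\alpha}p$. Then $\int e^{\pm\alpha}\dd m=1$, that is,
\begin{equation}\label{eq:norm}
\int\cosh\alpha\dd m=1,\qquad\int\sinh\alpha\dd m=0 .
\end{equation}
The pair $(\gamma^+,\gamma^-)$ has law $e^{\alpha^+-\alpha^-}m\otimes m$. Symmetrize in $\gamma^\pm$ and use $q(2x)\cosh x=\varphi(x)/2$. The left and right sides of~\eqref{eq:merge} become
\[
\mathsf L=\frac12\iint(Y^+-Y^-)^2\varphi(\alpha^+-\alpha^-)\dd m\dd m,\qquad
\mathsf R=\int Y^2\varphi(\alpha)\dd m .
\]
We may assume $\mathsf R<\infty$. Evaluate~\eqref{eq:point} at $(\alpha,\beta,y,z)=(\alpha^+,\alpha^-,Y^+,Y^-)$ and integrate against $m\otimes m$. The first three terms are integrable because $|\varphi'|\le\varphi\le\cosh$. By~\eqref{eq:norm}, the first two each integrate to $\mathsf R$. Hence $\mathsf L\le\mathsf R-(\int Y\varphi(\alpha)\dd m)^2\le\mathsf R$.
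\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
Finite EPR gives $\mathbf P_t\ll\bar{\mathbf P}_t$. Reversal is an involution, so the two laws are equivalent. Split a path on $[0,2t]$ into
\[
\gamma^+=(\Z_{t+s})_{0\le s\le t},\qquad\gamma^-=(\Z_{t-s})_{0\le s\le t}.
\]
Their laws are $\mathbf P_t$ and $e^{-\Sigma_t}\mathbf P_t$, which have the same initial distribution. Given $\Z_t$, they are therefore independent with laws of the form $p$ and $e^{-\Sigma_t}p$. Reversal on $[0,2t]$ exchanges them, so $\Sigma_{2t}=\Sigma^+-\Sigma^-$. Since $Y$ is a current, $Y_{2t}=Y^+-Y^-$.

Let $Q(t)=\Ex[Y_t^2q(\Sigma_t)]$. The integrand is even under reversal, so Lemma~\ref{lem:merge}, applied conditionally on $\Z_t$, gives $Q(2t)\le2Q(t)$. Iterating and using $q\le\frac12$, we find for $\delta=2^{-k}t$ that
\[
Q(t)\le 2^kQ(\delta)\le t\,\frac{\Ex Y_\delta^2}{2\delta}.
\]
Let $k\to\infty$.
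\end{proof}

To obtain~\eqref{eq:cov}, take $Y_t=f(\Z_t)-f(\Z_0)$ and apply~\eqref{eq:jensen} to $\mu=Y_t^2\mathbf P_t$. The first argument of $F$ is at most $t\En(f)$ by Theorem~\ref{thm:fluct}. The second is at most $t\Sd$, by~\eqref{eq:sym} and $Y_t^2\le1$. Thus $\frac12\Ex Y_t^2\le tF(\En(f),\Sd)$, which is~\eqref{eq:cov}.

\subsection{Passages Between Cores}\label{m:many}

We next cut the path whenever it visits a core, working first in discrete time. Let $(X_k)$ be a stationary Markov chain, and let $s$ be the log-density of the law of $(X_0,X_1)$ with respect to that of $(X_1,X_0)$. Assume that the relative entropy $\Ex s(X_0,X_1)$ is finite. Fix a bounded measurable $f$. For a word $\gamma=(x_0,\dots,x_l)$, put
\[
\Sigma(\gamma)=\sum_{k<l}s(x_k,x_{k+1}),\qquad Y(\gamma)=f(x_l)-f(x_0).
\]
Given a measurable set $C$, cut $(X_0,\dots,X_n)$ at time $0$, at time $n$, and at every $k$ with $X_k\in C$. The words between consecutive cuts, endpoints included, are called \emph{pieces}. Let $\mathsf N_n$ be their expected counting measure.

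\begin{lemma}\label{lem:pieces}
Reversal maps $\mathsf N_n$ to $e^{-\Sigma}\mathsf N_n$. If $n$ is a power of two, then
\[
\int\Sigma^2q(\Sigma)\dd\mathsf N_n=n\,\Ex s(X_0,X_1),\qquad
\int Y^2q(\Sigma)\dd\mathsf N_n\le\frac n2\,\Ex\big(f(X_1)-f(X_0)\big)^2 .
\]
\end{lemma}

\begin{proof}
A word $(x_0,\dots,x_l)$ starting at time $k$ is a piece exactly when three conditions hold: its interior avoids $C$; either $x_0\in C$ or $k=0$; and either $x_l\in C$ or $k=n-l$. On words with $l$ steps, $\mathsf N_n$ is therefore the law of $(X_0,\dots,X_l)$ multiplied by the number of admissible $k$. This number is invariant under reversal, while the law is multiplied by $e^{-\Sigma}$. This proves the first claim. The values of $\Sigma$ on the pieces add up to its value on the whole path, so the identity follows from~\eqref{eq:sym}.

Let $Q_n=\int Y^2q(\Sigma)\dd\mathsf N_n$. The inequality holds for $n=1$ because $q\le\frac12$, so it suffices to show $Q_{2n}\le2Q_n$. Compare the pieces of $(X_0,\dots,X_{2n})$ with those of its two halves. If $X_n\in C$, they coincide. Otherwise the two pieces adjacent to time $n$ are joined, and the others are unchanged.

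Read these two pieces outward from time $n$. They are the forward chain and the reversed chain started at $X_n$, each stopped on entering $C$ or after $n$ steps. The reversed transition kernel is $e^{-s}$ times the forward one, and the stopping rule is bounded and the same for both. Given $X_n$, the two pieces are thus independent, with laws $p$ and $e^{-\Sigma}p$. The joined piece has increments $Y^+-Y^-$ and $\Sigma^+-\Sigma^-$. By Lemma~\ref{lem:merge}, joining does not increase the conditional expectation of the sum of $Y^2q(\Sigma)$ over pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Discrete inequalities.}
Fix $t$ and a power of two $n$. Put $\delta=t/n$, $X_k=\Z_{k\delta}$ and $C=\bigcup_iA_i$. Relative entropy decreases under projection, so $n\,\Ex s(X_0,X_1)\le t\Sd$. Let $\mu_{ij}$ be the restriction of $\mathsf N_n/t$ to pieces from $A_i$ to $A_j$, and let $\hat\nu_{ij}$ be its mass. Define
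\[
g_{ij}=\int q(\Sigma)\dd(\mu_{ij}+\mu_{ji}),\qquad
b_{ij}=\int\Sigma^2q(\Sigma)\dd(\mu_{ij}+\mu_{ji}).
\]
These numbers do not depend on $f$. Lemma~\ref{lem:pieces} and~\eqref{eq:jensen} give
\begin{equation}\label{eq:disc}
\sum_{i<j}b_{ij}\le\Sd,\qquad
\sum_{i<j}g_{ij}(f_i-f_j)^2\le\frac{\Ex(f(\Z_\delta)-f(\Z_0))^2}{2\delta},\qquad
\hat\nu_{ij}+\hat\nu_{ji}\le2F(g_{ij},b_{ij}).
\end{equation}
Reversal maps $\mu_{ji}$ to $e^{-\Sigma}\mu_{ij}$, and $q(x)(1+e^{-x})=\int_0^1e^{-\theta x}\dd\theta$. By H\"older's inequality,
\begin{equation}\label{eq:logmean}
g_{ij}=\int_0^1\!\!\int e^{-\theta\Sigma}\dd\mu_{ij}\dd\theta
\le\int_0^1\hat\nu_{ij}^{\,1-\theta}\hat\nu_{ji}^{\,\theta}\dd\theta .
\end{equation}

\emph{Passage to the limit.}
The list of cores visited by a c\`adl\`ag path on $[0,t]$ is finite, because the cores are at positive distance. The list for the sampled path is never longer. The two lists agree for large $n$, because the cores are open and the path is right-continuous.

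Use~\eqref{eq:disc} with a test function of finite energy and distinct values $f_i$. It bounds $g_{ij}$, $b_{ij}$ and $\hat\nu_{ij}$ uniformly for small $\delta$. Fatou's lemma then gives $\Ex N_t^{ij}\le\text{const}\cdot t$, and dominated convergence gives $\hat\nu_{ij}\to\Ex N^{ij}_t/t$.

Let $n\to\infty$ and then $t\to\infty$, along subsequences on which all $g_{ij}$ and $b_{ij}$ converge. The limits satisfy~\eqref{eq:logmean} with $\nu$ in place of $\hat\nu$, and
\begin{equation}\label{eq:cont}
\sum_{i<j}b_{ij}\le\Sd,\qquad\sum_{i<j}g_{ij}(f_i-f_j)^2\le\En(f),\qquad a_{ij}\le2F(g_{ij},b_{ij}).
\end{equation}
If $a_{ij}>0$, then $g_{ij}>0$. By~\eqref{eq:logmean}, both rates are then positive and $g_{ij}\le a_{ij}\,q(\log(\nu_{ij}/\nu_{ji}))$. So there is a unique $x_{ij}\ge|\log(\nu_{ij}/\nu_{ji})|$ with $a_{ij}q(x_{ij})=g_{ij}$. This gives~\eqref{eq:net2}. By~\eqref{eq:half},
\[
2F(g_{ij},g_{ij}x_{ij}^2)=a_{ij}\le2F(g_{ij},b_{ij}).
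\]
Hence $g_{ij}x_{ij}^2\le b_{ij}$, and summing gives~\eqref{eq:net1}.

\emph{Converse.}
Take one state for each core. We specify the stationary flux on each link, and define the jump rates by dividing by any positive probability vector. Fix a pair $i<j$ and drop the indices. If $x=0$, use one link with flux $a/2$ in each direction. Otherwise choose $J_\pm\ge0$ with
\[
J_++J_-=a\tanh(x/2),\qquad J_+-J_-=\nu_{ij}-\nu_{ji}.
\]
This is possible because $x\ge|\log(\nu_{ij}/\nu_{ji})|$. Join the cores by two chains of $m$ links. One is oriented from $i$ to $j$ and has $J=J_+$; the other is oriented from $j$ to $i$ and has $J=J_-$. Omit a chain if its $J$ is zero. Give every link the forward flux $J/(1-e^{-x/m})$ and the backward flux $J/(e^{x/m}-1)$.

These fluxes balance at every state. By the gambler's ruin formula, a chain is traversed forward at rate $J/(1-e^{-x})$ and backward at rate $J/(e^x-1)$. The two chains thus have total traffic $a$ and net current $\nu_{ij}-\nu_{ji}$, as required. They produce entropy at rate $(J_++J_-)x=ax\tanh(x/2)$. By the series law, the conductance of a chain for the form $\En$ is $\frac J{2m}\coth\frac x{2m}$, which tends to $J/x$. The two conductances therefore add up to $aq(x)$ in the limit $m\to\infty$.
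\end{proof}

\subsection{The Committor}

Let Assumption~\ref{as:diff} hold, with two cores. Let $h(z)$ be the probability of reaching $\bar B$ before $\bar A$ from $z$, and put $j=\rho\firr$. By elliptic regularity $h$ is smooth on $\bar\Omega$, and
\begin{equation}\label{eq:h}
\nabla\cdot(\rho M\nabla h)+j\cdot\nabla h=0\ \text{ in }\Omega,\qquad h=0\text{ on }\bar A,\qquad h=1\text{ on }\bar B .
\end{equation}
Since $|M(z)|\le\text{const}\cdot(1+|z|^2)$, the standard cutoffs $\chi_R(z)=\chi(z/R)$ satisfy $\En(\chi_R)\to0$ as $R\to\infty$.

\begin{lemma}\label{lem:comm}
We have $\nu=\En(h)\ge c$.
\end{lemma}

\begin{proof}
Label the path by the core it last visited, using the label $A$ before the first visit. Let $N'_t$ count the changes of label, so that $|N'_t-2N^{12}_t|\le2$. Define $\Theta_t=N'_t+h(\Z_t)^2$ under the label $A$, and $\Theta_t=N'_t+(1-h(\Z_t))^2$ under the label $B$. This process is continuous.

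The function $h^2$ is locally $C^{1,1}$ outside $B$, and $(1-h)^2$ is locally $C^{1,1}$ outside $A$. Put $\Gamma=\nabla h^\top M\nabla h$. By the It\^o--Krylov formula and~\eqref{eq:h}, the process $\Theta_t-2\int_0^t\Gamma(\Z_s)\dd s$ is a local martingale, with bracket at most $8\int_0^t\Gamma(\Z_s)\dd s$.

Theorem~\ref{thm:many} gives $\Ex N'_t<\infty$, so localization yields $\En(h)<\infty$. The local martingale is therefore a martingale. Taking expectations, dividing by $t$ and letting $t\to\infty$ gives $2\nu=2\En(h)$. Finally, multiplying $h$ by $\chi_R$, truncating near the values $0$ and $1$, and mollifying produces admissible test functions whose energies tend to $\En(h)$.
\end{proof}

For a vector field $G$ on $\Omega$, write $\|G\|^2=\int_\Omega G^\top M^{-1}G/\rho$.

\begin{lemma}\label{lem:thomson}
Let $G$ be a smooth divergence-free field on $\bar\Omega$, with compact support and flux $\Phi$ into $B$. Let $\eta$ be a Lipschitz function on $\bar\Omega$, with compact support, that vanishes on $\partial\Omega$. Then
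\[
\Phi^2\le\nu\,\big(\|G-\eta j\|^2+\En(\eta)\big).
\]
\end{lemma}

\begin{proof}
We have $\int_\Omega G\cdot\nabla h=\Phi$. Testing~\eqref{eq:h} with $\eta$ and adding gives
\[
\Phi=\int_\Omega(G-\eta j+\rho M\nabla\eta)\cdot\nabla h .
\]
Apply Cauchy--Schwarz and Lemma~\ref{lem:comm}. The cross term $\int_\Omega(G-\eta j)\cdot\nabla\eta$ vanishes, because $G$ and $j$ are divergence-free and $\eta=0$ on $\partial\Omega$.
\end{proof}

\subsection{The Two-State Law and Its Sharpness}\label{m:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For two cores,~\eqref{eq:cont} gives $g_{12}\le c$, $b_{12}\le\Sd$ and $2\nu\le2F(g_{12},b_{12})$. This proves (a). Together with Lemma~\ref{lem:comm}, it proves (b).

For (c), write $z=(z',z'')\in\R^2\times\R^{D-2}$. Let $\theta\in(-\pi,\pi]$ be the polar angle of $z'$, and put $\partial_\theta=(-z_2,z_1,0)$. For $\omega\ge0$, take
\[
M=I,\qquad V=\frac1\varepsilon\Big(\frac{(|z'|^2-1)^2}{1+|z'|^2}+|z''|^2\Big),\qquad\firr=\omega\,\partial_\theta .
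\]
Let $A$ and $B$ be the balls of radius $\delta$ about $(1,0,0)$ and $(-1,0,0)$. As $\varepsilon\to0$, the density $\rho$ converges weakly to the uniform measure on the unit circle, and $\Sd\to\omega^2$. Test functions that are nearly linear in $|\theta|$ along the circle give $\limsup_{\delta\to0}\limsup_{\varepsilon\to0}c\le\pi^{-2}$.

Fix $k\in C_c^\infty(0,\pi)$ and take $\delta$ small. Let $\vartheta$ be a rotation-invariant cutoff, equal to one near the circle and supported within distance $\delta/2$ of it. Apply Lemma~\ref{lem:thomson} with
\[
G=\operatorname{sgn}(z_2)\,\vartheta\rho\,\partial_\theta,\qquad\eta=\operatorname{sgn}(z_2)\,\vartheta\,k(|\theta|).
\]
The signs change only inside the cores, and $\Phi\to1/\pi$. Hence
\[
\liminf_{\varepsilon\to0}\nu\ge\Big(\pi\int_0^\pi\big[(1-\omega k)^2+(k')^2\big]\dd\theta\Big)^{-1}.
\]
For $\omega>0$, the infimum of the integral is $\frac2\omega\tanh\frac{\pi\omega}2$, approached when $1-\omega k$ is close to $\cosh(\omega(\theta-\frac\pi2))/\cosh\frac{\pi\omega}2$. For $\omega=0$ it is $\pi$. Along a suitable sequence of $(\delta,\varepsilon)$, we therefore have
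\[
\Sd\to\omega^2,\qquad\limsup c\le\pi^{-2},\qquad\liminf\nu\ge F(\pi^{-2},\omega^2).
\]
By (a) and the strict monotonicity of $F$, this forces $c\to\pi^{-2}$ and $\nu\to F(\pi^{-2},\omega^2)$.

A change of time unit multiplies $c$, $\Sd$ and $\nu$ by the same factor. So every triple $(c_0,b_1,F(c_0,b_1))$ is a limit. Choose $b_1\le b_0$ with $F(c_0,b_1)=\nu_0$. If $b_1<b_0$, add to $j$ a multiple of a nonzero smooth divergence-free field supported in $A$, chosen so that $\Sd=b_0$. This changes neither $c$ nor $h$, so by Lemma~\ref{lem:comm} it does not change $\nu$.
\end{proof}

\section{Construction of Optimal Drifts}\label{m:opt}

We now prove Theorem~\ref{thm:opt}. Its upper bounds, and the first case of part (b), follow from Theorem~\ref{thm:two} and~\eqref{eq:EK}. It remains to construct the drifts.

\subsection{Opposing Streams in a Tube}

A \emph{tube} is a smooth embedding $\Xi(s,y)$ of $[s_--\delta,s_++\delta]\times\mathcal Q$, where $\mathcal Q\subset\R^{D-1}$ is a cube. We require it to map $\{s<s_-\}$ into $A$, $\{s>s_+\}$ into $B$, and $\{s_-<s<s_+\}$ into $\Omega$. Let $\mathcal J$ be its Jacobian.

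Let $w(y)>0$ be smooth. Suppose that $|\zeta(y)|\le1$ and $w\zeta=\partial_{y_1}\psi$, where $\psi$ is smooth with compact support in the interior of $\mathcal Q$. Let $\chi(s)$ be a cutoff equal to one on $[s_-,s_+]$ and to zero near the ends of the tube. The field
\[
j_0=\mathcal J^{-1}\big(\chi\,\partial_{y_1}\psi\;\partial_s\Xi-\chi'\psi\;\partial_{y_1}\Xi\big)
\]
is smooth, compactly supported and divergence-free. In $\Omega$ it equals $w\zeta\,\mathcal J^{-1}\partial_s\Xi$. We take $\firr=Pj_0/\rho$, whose EPR is $P^2I_0$ with
\[
I_0=\int_{\R^D}j_0^\top M^{-1}j_0/\rho .
\]

The field $G=P\zeta j_0$ is divergence-free in $\Omega$ and has flux $Pc'$, where $c'=\int w\zeta^2\dd y$. For a Lipschitz function $k(s,y)$ that vanishes at $s=s_\pm$, Lemma~\ref{lem:thomson} with $\eta=\zeta k$ gives
\begin{equation}\label{eq:tube}
\nu\ge\frac{(Pc')^2}{P^2\|(1-k)\zeta j_0\|^2+\En(\zeta k)} .
\end{equation}
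For several disjoint tubes we add the fields, and~\eqref{eq:tube} holds with $c'$ summed over the tubes. In both constructions below, $I_0$ and $c'$ are close to $c$, and each term of the denominator is at most about $Pc'$.

\subsection{Strong Driving}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
\emph{Tubes.}
Let $u$ be the equilibrium committor, so that $\En(u)=c$. The field $X=M\nabla u$ preserves $\rho$ in $\Omega$. By Hopf's lemma, it enters $\Omega$ transversally through $\partial A$ and leaves transversally through $\partial B$. Testing the equation for $u$ with $(1-u)\chi_R$ shows that the flux of $\rho X$ through $\partial A$ is $c$.

The integral $\int_\Omega\big(1+|X|/(1+|z|)\big)\rho$ is finite. Disintegrating it along integral curves shows that, for the flux measure, almost every curve from $\partial A$ has finite lifetime and stays bounded. Such a curve ends on $\partial B$. The starting points of curves that reach $\partial B$ form an open set.

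Given $\varepsilon>0$, choose finitely many disjoint closed coordinate cubes in this set that carry flux at least $(1-\varepsilon)c$. Follow the curves from each cube, using $s=u\in[0,1]$ as parameter, and extend slightly into the cores. This gives disjoint tubes. In each one, $\rho X=w(y)\mathcal J^{-1}\partial_s\Xi$, where $w\dd y$ is the flux measure. In particular,
\begin{equation}\label{eq:coarea}
\nabla u^\top M\nabla u\,\rho\dd z=w(y)\dd s\dd y,\qquad j_0=\zeta\rho X\ \text{ in }\Omega .
\end{equation}

\emph{Streams.}
Take $\psi=n^{-1}w(y)\vartheta(y)\Lambda(ny_1)$. Here $\vartheta$ is a cutoff with $0\le\vartheta<1$ that is close to one on most of $\mathcal Q$. The function $\Lambda$ is a smoothed periodic zigzag with $|\Lambda'|\le1$, and with $|\Lambda'|=1$ on most of a period. Then $\zeta=\vartheta\Lambda'(ny_1)+O(1/n)$. With suitable choices and large $n$, we get $|\zeta|\le1$ and $c'\ge(1-2\varepsilon)c$.

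By~\eqref{eq:coarea}, $\Omega$ contributes $c'\le c$ to $I_0$. The ends of the tubes contribute $O(\delta)+O(n^{-2}\delta^{-1})$. Choosing $\delta$ small and then $n$ large, we obtain $I_0\le(1+\varepsilon)c$.

\emph{Rate.}
Keep these choices fixed. Put $P^2=b/((1+\varepsilon)c)$, so that $\Sd\le b$, and let $k=1-e^{-P\min(s,1-s)}$. Then $\int_0^1(1-k)^2\dd s\le1/P$ and $\int_0^1(k')^2\dd s\le P$. By~\eqref{eq:coarea},
\[
P^2\|(1-k)\zeta j_0\|^2\le Pc',\qquad\En(\zeta k)^{1/2}\le(Pc')^{1/2}+O(1).
\]
As $b\to\infty$,~\eqref{eq:tube} gives $\nu\ge(\frac12-o(1))Pc'$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Low Temperature}

Here the density varies exponentially along the tube. The main point is to show that little probability diffuses from one stream into the other.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Assume $b_T/c_T\to\infty$ and fix $\varepsilon>0$.

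\emph{Tube.}
The unstable manifold of $z_*$ for $-\nabla U$ is a smooth curve whose two branches lead to the two minima. Parametrize it by arclength $s$, with $s=0$ at $z_*$. It crosses $\partial A$ and $\partial B$ orthogonally, at $s_-<0<s_+$. Take normal coordinates about the curve, and correct $s$ by $O(|y|^2)$ near $s_\pm$ to flatten the boundaries of the cores. This gives a tube for which $D\Xi(s,0)$ is orthogonal and
\[
U(\Xi(s,y))=U_0(s)+\tfrac12y^\top\mathsf K(s)y+O(|y|^3),\qquad -sU_0'(s)\ge\text{const}\cdot s^2 ,
\]
with a positive constant. There is no term linear in $y$, because the curve is a gradient line. We choose the normal frame so that $\mathsf K(0)$ is diagonal. It is positive definite, and $U_0''(0)=-\lambda$.

We only use the region $|y|\le L\sqrt T$, where $L$ depends on $\varepsilon$ alone. Constants $C$ may depend on $\varepsilon$. In this region, the Euclidean metric in the coordinates $(s,y)$ is $I+O(\sqrt T)$. With $r=1/(T\rho)$, it follows that
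\begin{equation}\label{eq:coords}
\|g\,\mathcal J^{-1}\partial_s\Xi\|^2=(1+o(1))\iint g^2r\dd s\dd y,\qquad
\En(\eta)=(1+o(1))\iint\frac{(\partial_s\eta)^2+|\nabla_y\eta|^2}{r}\dd s\dd y .
\end{equation}
Laplace's method gives $\int_{s_-}^{s_+}r\dd s=(1+o(1))/w(y)$, uniformly in this region, where
\[
w(y)=\frac{T}{\mathcal Z}\sqrt{\frac{\lambda}{2\pi T}}\;\exp\Big(-\frac HT-\frac{y^\top\mathsf K(0)y}{2T}\Big).
\]
By~\eqref{eq:EK}, $\int_{\R^{D-1}}w\dd y=(1+o(1))c_T$.

\emph{Streams.}
Let $\zeta(y)=\zeta_0(y/\sqrt T)$, where $\zeta_0$ is smooth, odd in $y_1$, supported in $\{|y|\le L\}$, and satisfies $|\zeta_0|\le1$. We can choose $L$ and $\zeta_0$ so that $c'\ge(1-\varepsilon)c_T$ for small $T$. Since $w$ is even in $y_1$, the primitive $\psi$ of $w\zeta$ in $y_1$ has compact support.

By~\eqref{eq:coords}, $\Omega$ contributes $(1+o(1))c'$ to $I_0$. The ends of the tube contribute at most $Cc_TT^{-1/2}e^{-(H-\ell)/T}$. Thus $I_0\le(1+\varepsilon)c_T$ for small $T$. Put $P^2=b_T/((1+\varepsilon)c_T)$. Then $\Sd\le b_T$ and $P\to\infty$.

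\emph{Longitudinal terms.}
Define
\[
\xi_-=Pw\int_{s_-}^sr,\qquad\xi_+=Pw\int_s^{s_+}r,\qquad\xi=\min(\xi_-,\xi_+),\qquad k=1-e^{-\xi}.
\]
We have $|\partial_s\xi|=Pwr$, and $\xi$ has two monotone branches in $s$. Hence $\int e^{-2\xi}Pwr\dd s\le1$, which gives
\begin{equation}\label{eq:long}
P^2\iint(1-k)^2\zeta^4w^2r\dd s\dd y\le Pc',\qquad
\iint\frac{\zeta^2(\partial_sk)^2}{r}\dd s\dd y\le Pc' .
\end{equation}

\emph{Transverse term.}
The $y$-gradients of $\zeta$, $\log w$ and $\log r$ are $O(T^{-1/2})$. Therefore
\[
|\nabla_y(\zeta k)|\le CT^{-1/2}\min(\xi,1).
\]
Fix $R>1$. On $|s|\le R\sqrt T$ we have $1/r\le C_R\sqrt T\,w$. This range contributes at most $C_Rc_T$ to $\iint|\nabla_y(\zeta k)|^2/r$, after enlarging $C_R$.

For $s\ge R\sqrt T$, the bound on $U_0'$ gives $\int_s^{s_+}r\le Cr\,T/s$, with $C$ independent of $R$. So $\xi_+\le CPwr\sqrt T/R$, and
\[
\frac{\mathrm ds}{r}=\frac{|\mathrm d\xi_+|}{Pwr^2}\le\frac{CPwT}{R^2}\,\frac{|\mathrm d\xi_+|}{\xi_+^2}.
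\]
Since $\xi\le\xi_+$ and $\int_0^\infty\min(x,1)^2x^{-2}\dd x=2$, this range contributes at most $CPc_T/R^2$. The range $s\le-R\sqrt T$ is treated in the same way with $\xi_-$. Because $P\to\infty$ and $R$ is arbitrary,
\[
\iint\frac{|\nabla_y(\zeta k)|^2}{r}\dd s\dd y=o(Pc_T).
\]

Combining this with~\eqref{eq:tube}, \eqref{eq:coords} and~\eqref{eq:long} gives
\[
\nu\ge\big(\tfrac12-o(1)\big)Pc'\ge\big(\tfrac12-o(1)\big)\frac{1-\varepsilon}{\sqrt{1+\varepsilon}}\sqrt{b_Tc_T}.
\]
Letting $\varepsilon\to0$ and inserting~\eqref{eq:EK} completes the proof.
\end{proof}

\end{document}
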